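# Nonlinear Supports and Error Bounds for Generic Tame Optimization Problems with a Finite Symmetry Group

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generic nonlinear programs have augmented Lagrange multipliers, but this fails when perturbations must preserve a symmetry. We determine what remains true for a finite group of order $N$. The data are assumed smooth and definable, the ground set compact and convex, and the constraint target set closed and convex. After a generic symmetric polynomial perturbation of sufficiently high degree, the perturbation function is supported by $v(0)-r|u|^{\alpha}$ with $\alpha=2/\max\{2,\lfloor N/2\rfloor\}$. The constraints also satisfy an error bound with exponent $1/(\lfloor N/2\rfloor+1)$, except for dihedral groups of order at least 8, where we obtain $1/(N/2+2)$. These exponents do not depend on the dimensions or the degrees. Cyclic groups attain them on open sets of problems, for $N\ge4$ and $N\ge2$ respectively. For inequality and equality constrained problems with interior solutions and identical agents or sign symmetries, the quadratic augmenting function is generically exact once the linear support is replaced by a minimum over one orbit of multipliers.

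**Keywords:** generalized augmented Lagrange multipliers; exact penalty; error bounds; symmetry; genericity

**MSC:** 90C26; 90C31; 90C46

## 1. Introduction

We study the problem

$$(P)\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad h(x)\in C,$$

where $\Omega\subset X:=\mathbb R^n$ is compact and convex and $C\subset Y:=\mathbb R^m$ is closed and convex. The choice $C=\mathbb R_-^{m_1}\times\{0\}$ gives inequality and equality constraints. The perturbation function of $(P)$ is

$$v(u):=\inf\{f(x)\mid x\in\Omega,\ h(x)+u\in C\}.$$

Let $\sigma\ge0$ be an augmenting function with $\sigma(0)=0$. An augmented Lagrange multiplier is the slope of a linear support of $v+r\sigma$ at the origin. Its existence means that the augmented dual problem has a solution and no duality gap [1–3]. Wang, Zhou and Tang [4] proposed to allow nonlinear supports.

**Definition 1.** Let $\phi(\lambda,0)=0$. A vector $\lambda$ is a *generalized augmented Lagrange multiplier* of $(P)$ if, for some $r\ge0$,

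$$v(u)+r\sigma(u)\ge v(0)+\phi(\lambda,u),\qquad\forall u\in Y.\tag{1}$$

In [4], $\phi(\lambda,\cdot)$ is also continuous and subadditive. Such a function dominates the sublinear function $\lim_k\phi(\lambda,ku)/k$, and hence a linear one. We therefore do not impose the axioms of [4].

How nonlinear must a support be for a typical problem? Without additional structure, linear supports suffice. Spingarn and Rockafellar [5] proved that almost every perturbation of a smooth program satisfies the strong second-order conditions. Drusvyatskiy, Ioffe and Lewis [6] treated semialgebraic composite problems, and Ioffe [7] proved generic metric regularity for definable constraints. At the other extreme, every analytic problem on a compact set has an exact penalty of some fractional power [8]. For polynomial data there are explicit exponents [9,10], but they are necessarily exponentially small in $n$.

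Many models have an exact symmetry, which the perturbations of [5–7] destroy. For inequalities alone, a common shift of the right-hand sides restores a constraint qualification [11]. For equalities, symmetry can force the Jacobian to be singular. The equivariant transversality theory of Bierstone [12] and Field [13] describes the resulting zero sets qualitatively. To our knowledge, no dimension-free exponent was known for their error bounds or for the supports of $v$.

Let $(P)$ have smooth definable data and be invariant under a finite group $G$ of order $N$. Put $d:=\lfloor N/2\rfloor$. For a generic symmetric polynomial perturbation that is feasible, we prove the following.

1. The inequality $v(u)\ge v(0)-r|u|^{2/\max\{2,d\}}$ holds for some $r$ (Theorem 3).
2. The constraints have an error bound with exponent $1/(d+1)$. For dihedral groups of order at least 8 we obtain $1/(d+2)$ (Theorem 2).
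3. For inequality and equality constraints and interior solutions, a condition on the stabilizer of a solution yields (1) with $\sigma(u)=|u|^2$ and $\phi(\lambda,u)=\min_{g\in G}\langle g\lambda,u\rangle$ (Theorem 5). The condition holds for permutations of identical agents and for sign changes. A linear support exists in this setting only if $G$ fixes $\lambda$.

Theorem 4 shows that the exponents $2/d$ (for $N\ge4$) and $1/(d+1)$ (for $N\ge2$) cannot be improved for cyclic groups. In particular, for $N\ge6$ there are open sets of symmetric problems on which (1) fails for all locally Lipschitz $\sigma$ and $\phi(\lambda,\cdot)$.

These bounds resemble Noether's degree bound for invariants [14]. However, the exponents are not governed by the degrees of generators (Example 1). The difficulty is that an orbit may cluster on many scales. Our main tool, Theorem 1, selects a scale at which the clusters can be collapsed and the constraints repaired by a small symmetric perturbation.

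Section 2 contains the assumptions and three lemmas. Section 3 proves the error bound. Section 4 treats supports, multipliers and sharpness.

## 2. Preliminaries

We use the following assumptions.

- **(A₁)** A finite group $G$ of order $N$ acts orthogonally on $X$ and $Y$. The sets $\Omega$ and $C$ are invariant, $f(gx)=f(x)$, and $h(gx)=gh(x)$.
- **(A₂)** $\Omega$ is nonempty, compact and convex, $C$ is nonempty, closed and convex, and $f,h$ are $C^{N+1}$ on an invariant neighborhood of $\Omega$.
- **(A₃)** $\Omega,C,f,h$ are definable in an o-minimal structure on the real field.

Assumption (A₃) covers semialgebraic data, and also functions that are analytic near a semialgebraic $\Omega$; see [15].

A map $q$ with $q(gx)=gq(x)$ is called *equivariant*. For a subgroup $K$, the operator $P_K:=|K|^{-1}\sum_{g\in K}g$ is the orthogonal projection onto the fixed subspace $X^K$ or $Y^K$. The stabilizer of $x$ is $G_x$. For a polynomial map $q$, we write $\|q\|$ for its maximum norm on the unit ball. Degrees will always be bounded, so this norm is equivalent to any norm on the coefficients. For sequences, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

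Fix $D\ge2N$. Let $\Theta$ be the space of pairs $\theta=(p,q)$, where $p$ is an invariant polynomial and $q:X\to Y$ is an equivariant polynomial map, both of degree at most $D$. Let $(P_\theta)$ be the problem with data $f+p$ and $h+q$. Denote its feasible set by $\mathcal F_\theta$, its value by $V(\theta)$, and its value over $\mathcal F_\theta\cap X^H$ by $V_H(\theta)$.

**Definition 2.** A property holds for *generic* $\theta$ if it holds outside a closed Lebesgue null subset of $\Theta$.

Let $\Pi_C$ be the metric projection onto $C$, and put

$$\varepsilon(x):=\operatorname{dist}(h(x),C),\qquad c_K(x):=P_K\Pi_C(h(x))\in C\cap Y^K .$$

**Lemma 1.** *Assume (A₁) and (A₂). There is $M$ such that, for every $x\in\Omega$ and every subgroup $K$, the point $x':=P_Kx$ lies in $\Omega$ and*

$$|f(x')-f(x)|\le M|x-x'|^2,\qquad |c_K(x)-h(x')|\le\varepsilon(x)+M|x-x'|^2 .$$

**Proof.** The points $gx$, $g\in K$, have mean $x'$ and lie at distance $|x-x'|$ from it. Average the first-order Taylor expansions of $f$ and $h$ at $x'$ over these points. The linear terms cancel, and the averaged values are $f(x)$ and $P_Kh(x)$. Finally, $|c_K(x)-P_Kh(x)|\le\varepsilon(x)$. □

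For $y\in X$, define the *interpolation modulus*

$$s(y):=\max\{|L(y)|\ :\ L\text{ a real polynomial},\ \deg L\le N,\ \|L\|\le1,\ L=0\text{ on }Gy\setminus\{y\}\}>0.$$

**Lemma 2.** *If $b\in Y$ is fixed by $G_y$, there is an equivariant polynomial map $q$ of degree at most $N$ with $q(y)=b$ and $\|q\|\le N|b|/s(y)$.*

**Proof.** Take a maximizing $L$ and put $q(z):=(|G_y|L(y))^{-1}\sum_{g\in G}L(g^{-1}z)\,gb$. □

**Lemma 3.** *Assume (A₁)–(A₃). For generic $\theta$ with $\mathcal F_\theta\ne\emptyset$, the following statements hold:*

*(i) $V$ is finite and $C^1$ near $\theta$;*

*(ii) if $V_H(\theta)=V(\theta)$ for a subgroup $H$, then $V_H=V$ near $\theta$;*

*(iii) there is $M$ with $\operatorname{dist}(x,\mathcal F_\theta)\le M\|\theta'-\theta\|$ for all $\theta'\in\Theta$ and $x\in\mathcal F_{\theta'}$.*

**Proof.** The boundary of a definable subset of $\Theta$ has lower dimension, and a definable function is $C^1$ outside a closed set of lower dimension [15]. Applying this to the sets $\{V<\infty\}$ and $\{V_H=V\}$ and to the function $V$ gives (i) and (ii).

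For (iii) we use Ioffe's theorem [7]: if a set-valued map has closed definable graph, then the values at which it fails to be metrically regular at some preimage form a definable set of lower dimension. Apply it to $x\mapsto\{\theta'\mid x\in\mathcal F_{\theta'}\}$. For generic $\theta$, it gives the inequality in (iii) for $x$ near any given point of $\mathcal F_\theta$. By compactness, the inequality holds for $x$ in a neighborhood of $\mathcal F_\theta$. For $x\in\mathcal F_{\theta'}$ outside this neighborhood, $\|\theta'-\theta\|$ is bounded below, because the graph is closed and $\Omega$ is compact. Increasing $M$ covers these points. □

## 3. Error Bounds for Symmetric Constraint Systems

We first describe how an orbit clusters. Let $x=x^\nu$ be a bounded sequence in $X$. We suppress $\nu$ and pass to subsequences freely.

Put $K_0:=G$. If $K_{i-1}$ does not fix $x$, set

$$\delta_i:=\max_{g\in K_{i-1}}|gx-x|,\qquad K_i:=\{g\in K_{i-1}\mid |gx-x|=o(\delta_i)\},$$

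after arranging that all the ratios $|gx-x|/\delta_i$, $g\in K_{i-1}$, converge. By the triangle inequality, $K_i$ is a subgroup, and it is proper in $K_{i-1}$. The chain ends at $K_J=G_x$, and we put $\delta_{J+1}:=0$. Define

$$\ell_i:=[K_{i-1}:K_i]\ge2,\qquad x_i:=P_{K_i}x,\qquad w_i:=x_i-x_{i-1}.$$

We have $|x-x_i|\le\delta_{i+1}$ for $i\ge0$, and $\delta_{i+1}=o(\delta_i)$ for $i\ge1$. Since $K_{i-1}$ fixes $x_{i-1}$, it follows that

$$|gw_i-w_i|=|gx_i-x_i|\asymp\delta_i\asymp|w_i|,\qquad g\in K_{i-1}\setminus K_i.\tag{2}$$

In particular, the stabilizer of $x_j$ is eventually $K_j$.

**Lemma 4.** *Along a subsequence, the following statements hold:*

*(i) $s(x_j)\gtrsim\prod_{i=1}^j\delta_i^{\ell_i-1}$ for $0\le j\le J$;*

*(ii) if $J\ge1$, then $s(x_1)\gtrsim\delta_1^{\lfloor\ell_1/2\rfloor}$;*

*(iii) if $J=2$ and $K_1=\{1,\tau\}$, then at least one of the following holds:*

- *(a) $s(x)\gtrsim\delta_1^k\delta_2$ for an integer $0\le k\le(N-2)/3$;*
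- *(b) $G$ acts faithfully as a dihedral group on an invariant plane $E$, the element $\tau$ acts on $E$ as a reflection, and the projection of $x_1$ onto $E$ has norm $\asymp\delta_1$.*

**Proof.** (i). For $i\le j$ and each coset $gK_i\ne K_i$ in $K_{i-1}$, consider the affine function

$$A(z):=\langle z-gx_j,\ gw_i\rangle/|w_i|.$$

Since $K_i$ fixes $w_i$, this function vanishes on the whole cluster $gK_ix_j$. Since $|x_j-x_i|=o(\delta_i)$,

$$|w_i|A(x_j)=\langle w_i-gw_i,gw_i\rangle+o(\delta_i^2)=-\tfrac12|w_i-gw_i|^2+o(\delta_i^2).$$

Thus $|A(x_j)|\asymp\delta_i$ by (2). The cosets considered cover $G\setminus K_j$. The product of these affine functions has bounded norm and degree less than $N$, which proves (i).

(ii). After translation by $-x_0$ and division by $|w_1|$, the orbit $Gx_1$ converges to $\ell_1$ distinct points of the unit sphere. No three such points are collinear. Split $Gx_1\setminus\{x_1\}$ into $\lfloor\ell_1/2\rfloor$ sets of at most two points. For each set, there is an affine function with unit gradient that vanishes on it and has modulus $\gtrsim\delta_1$ at $x_1$. Take the product.

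(iii). Let $w_i/|w_i|\to e_i$ for $i=1,2$. Then $\tau e_1=e_1$ and $\tau e_2=-e_2$, so $e_1\perp e_2$. Let $\Phi$ send a real polynomial $p$ to the $N$ numbers

$$p(ge_1),\qquad \langle\nabla p(ge_1),ge_2\rangle,$$

where $g$ runs over representatives of $G/K_1$, including $1$. By Hermite interpolation, $\Phi$ is onto. Let $c$ be the least degree on which it is onto.

Put $y_\pm:=(w_1\pm w_2)/|w_1|$ and $t:=|w_2|/|w_1|\to0$. On polynomials of degree at most $c$, the maps with entries $p(gy_-)$ and $(p(gy_+)-p(gy_-))/(2t)$ converge to $\Phi$. They therefore have bounded right inverses. This gives bounded polynomials $p$ that vanish on $Gy_+\setminus\{y_+\}$ and satisfy $p(y_+)=2t$. If $c-1\le(N-2)/3$, the polynomials $|w_1|^cp((z-x_0)/|w_1|)$ prove (a) with $k=c-1$.

Assume now that

$$N<2+3(c-1).\tag{3}$$

Since $N\ge4$, we have $c\ge2$. The kernel $I$ of $\Phi$ is a $G$-invariant ideal, and it contains $|z|^2-1$ because $e_1\perp e_2$.

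We use Macaulay's inverse systems [16]. Let $S_j$ be the space of forms $F$ of degree $j$ such that $\hat p(\partial)F=0$ for the top-degree part $\hat p$ of every $p\in I$. These spaces are $G$-invariant and consist of harmonic forms, and differentiation maps $S_j$ into $S_{j-1}$. Moreover, $\dim S_j$ is the increase in the rank of $\Phi$ from degree $j-1$ to degree $j$. Hence $S_c\neq\{0\}$ and $\sum_{j=0}^c\dim S_j=N$. By (3),

$$\dim S_j\le2\quad\text{for some }1\le j\le c-1.\tag{4}$$

Choose $0\ne F\in S_c$. Let $F_j\subset S_j$ be the span of its derivatives of order $c-j$, and let $E\subset X$ be the span of its gradients. The numbers $t_j:=\dim F_j$ form the Hilbert function of a standard graded algebra, with $t_j=t_{c-j}$ and $t_1=\dim E$. Macaulay's growth theorem implies that $t_{j+1}\le t_j$ whenever $t_j\le j$ ([17], Theorem 4.2.10).

If $\dim E\ge3$, then $t_1=t_{c-1}\ge3$. The growth theorem then forces $t_j\ge3$ for all $1\le j\le c-1$, contrary to (4). The case $\dim E=1$ is impossible, since $F$ is harmonic of degree at least two. So $E$ is a plane. For $1\le j\le c-1$, the space $F_j$ is then the two-dimensional space of harmonic forms of degree $j$ on $E$. By (4), one of these spaces equals $S_j$. Its gradients span $E$, so $E$ is $G$-invariant.

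The space $\bigoplus_jF_j$ has dimension $2c$ and consists of polynomials on $E$. It meets $I$ only in zero, because $\hat p(\partial)\hat p>0$ for every nonzero real form $\hat p$. Thus $\Phi$ has rank at least $2c$ on polynomials on $E$.

The components of $\Phi$ span the same space as the functionals

$$p\mapsto p(ge_1)+\langle\nabla p(ge_1),ge_2\rangle,\qquad g\in G.$$

On polynomials on $E$, these depend only on the restriction of $g$ to $E$. Since $2c>N/2$ by (3), the action on $E$ is faithful. If $e_1\perp E$, the rank would be at most $3<2c$. Hence $\tau$ fixes a nonzero vector of $E$, so it is a reflection and $G$ is dihedral. Finally, $x_0\perp E$, since $G$ fixes no nonzero vector of $E$. This proves (b). □

From now on, $d=\lfloor N/2\rfloor$. We put $\kappa:=1$ if $G$ is dihedral of order at least 8, and $\kappa:=0$ otherwise. The next theorem needs neither definability nor genericity.

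**Theorem 1.** *Assume (A₁) and (A₂). There is $M$ with the following property. For all $x\in\Omega$ and $0<\rho\le\eta\le1$, there are a subgroup $K$ and an equivariant polynomial map $q$ of degree at most $N$ such that $x':=P_Kx$ satisfies*

$$|x-x'|\le\rho,\qquad h(x')+q(x')=c_K(x)\in C,\qquad \|q\|\le M\Big(\eta+\frac{\varepsilon(x)}{\eta^\kappa\rho^d}\Big).\tag{5}$$

**Proof.** If no $M$ works, there is a sequence of triples $(x,\rho,\eta)$ whose $\nu$-th term fails (5) with $M=\nu$. It therefore suffices to prove (5) with a bounded constant along a subsequence of any given sequence.

Construct the chain above, and define

$$T_0:=1,\quad T_1:=\lfloor\ell_1/2\rfloor+1,\quad T_2:=\ell_1+\tfrac12(\ell_2-1)T_1,\quad T_i:=\tfrac12(\ell_i+1)T_{i-1}\ \ (i\ge3).$$

Let $j:=0$ if $\delta_1\le\rho$. Otherwise, let $j\ge1$ be the first index with $\delta_{j+1}^2\le\rho^{T_j}$. We may assume that $j$ is constant. When $j\ge1$, we have $\delta_1>\rho$ and $\delta_{i+1}>\rho^{T_i/2}$ for $1\le i<j$. Since $T_i\ge2$ for $i\ge1$, Lemma 4(i) and (ii) give

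$$|x-x_j|\le\rho,\qquad |x-x_j|^2\le\rho^{T_j},\qquad s(x_j)\gtrsim\rho^{T_j-1}.\tag{6}$$

We next compare $T_j$ with $d+1$. Put $U(k):=\lfloor k/2\rfloor+1$. For integers $k,\ell\ge2$,

$$\tfrac12(\ell+1)U(k)\le U(k\ell).\tag{7}$$

Indeed, this follows from $(k-2)(\ell-1)\ge0$ for even $k$, and from $(k-1)(\ell-1)\ge0$ for odd $k$.

Write $a:=\lfloor\ell_1/2\rfloor$. If $\ell_2\ge3$, then $T_2\le U(\ell_1\ell_2)$. The difference equals $(a-1)(\ell_2-3)/2$ for even $\ell_1$, and is at least $a(\ell_2-3)/2$ for odd $\ell_1$. If $\ell_2=2$, then $T_2\le(5\ell_1+2)/4$, so

$$\tfrac12(\ell+1)T_2\le\ell_1\ell+1=U(2\ell_1\ell),\qquad\forall\ell\ge2.\tag{8}$$

Use (8) with $\ell=\ell_3$ when $j\ge3$, and with $\ell=|K_2|$ when $j=2$ and $K_2\ne\{1\}$. Together with (7), this gives $T_j\le U(N)=d+1$ unless $j=J=2$ and $|K_1|=2$. In that situation, $T_2=d+1$ still holds if $\ell_1\le3$. Three cases remain.

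*Case 1.* $T_j\le d+1$. Take $K=K_j$ and apply Lemma 2 at $x_j$ with $b=c_K(x)-h(x_j)$. By Lemma 1 and (6),

$$\|q\|\lesssim(\varepsilon(x)+\rho^{T_j})/\rho^{T_j-1}\le\varepsilon(x)\rho^{-d}+\rho .$$

In the other two cases, $j=J=2$, $K_1=\{1,\tau\}$ and $\ell_1=d\ge4$. Whenever $s(x)\gtrsim\eta^\kappa\rho^d$, Lemma 2 gives (5) with $K=\{1\}$.

*Case 2.* Alternative (a) of Lemma 4(iii) holds. Then $s(x)\gtrsim\rho^d$, because

$$\frac{N-2}3+\frac{T_1}2\le\frac{2d-2}3+\frac{d+2}4<d .$$

*Case 3.* Alternative (b) holds, so $\kappa=1$. If $\delta_2\gtrsim\eta\rho$ along a subsequence, then $s(x)\gtrsim\eta\rho^d$ by Lemma 4(i). We may thus assume $\delta_2=o(\eta\rho)$.

Identify $E$ with $\mathbb C$ so that $\tau$ is conjugation, and let $g_0\in G$ act on $E$ as $\omega=e^{2\pi\mathrm i/d}$. Decomposing $X$ into irreducible representations gives real-linear coordinates $\zeta_i:X\to\mathbb C$ with

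$$\zeta_i(g_0z)=\omega^{b_i}\zeta_i(z),\qquad\zeta_i(\tau z)=\overline{\zeta_i(z)},\qquad0\le b_i\le a .$$

Here $\zeta_1$ is the projection onto $E$, and one-dimensional summands give real or purely imaginary coordinates. Write $\xi_i:=\zeta_i(x)=\alpha_i+\mathrm i\beta_i$. Then $\zeta_i(x_1)=\alpha_i$, $|\alpha_1|\asymp\delta_1>\rho$, and $\beta_1=o(\eta|\alpha_1|)$.

Suppose first that $|\beta_i|\ge\eta(|\alpha_i|+\rho^a)$ for some $i$, and put $b:=b_i$. The bounded complex polynomial

$$R(z):=\frac{\bar\xi_1^{\,b}\,\zeta_i(z)-\bar\xi_i\,\zeta_1(z)^b}{\max\{|\xi_1|^b,|\xi_i|\}}$$

vanishes at all points $g_0^k\tau x$. The argument of $\xi_1$ is $o(\eta)$ modulo $\pi$, so $|\operatorname{Im}(\bar\xi_1^{\,b}\xi_i)|\asymp|\xi_1|^b|\beta_i|$. Therefore

$$|R(x)|\gtrsim\min\{|\beta_i|,\ |\xi_1|^b|\beta_i|/|\xi_i|\}\gtrsim\eta\rho^a .$$

The points $\zeta_1(g_0^kx)$ form a regular $d$-gon of radius $|\xi_1|$. As in Lemma 4(ii), a product of $a$ bounded affine functions vanishes at $g_0^kx$ for $0<k<d$ and has modulus $\gtrsim\rho^a$ at $x$. Multiply it by $R$ and take the real or imaginary part. This gives $s(x)\gtrsim\eta\rho^{2a}\ge\eta\rho^d$, as required.

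Suppose finally that $|\beta_i|\le\eta(|\alpha_i|+\rho^a)$ for all $i$. Take $K=K_1$, so that $|x-x'|\le\delta_2\le\rho$ eventually. The equivariant polynomial maps of degree at most $a$ have a basis consisting of maps

$$B(z)=\operatorname{Re}(\mu(z)\gamma),$$

where $\mu$ is a monomial in the $\zeta_i,\bar\zeta_i$ and $\gamma\in\mathbb C^m$. Indeed, maps of this form span all polynomial maps, and averaging over $G$ preserves the form. For such $B$,

$$P_KB(x)=\operatorname{Re}\mu(x)\operatorname{Re}\gamma,\qquad B(x_1)=\mu(x_1)\operatorname{Re}\gamma .$$

The bound on the $\beta_i$ gives $\operatorname{Re}\mu(x)=(1+O(\eta))\mu(x_1)+O(\eta\rho^a)$.

Let $\hat h$ be the Taylor polynomial of $h$ of degree $a$ at the fixed point $x_0$. It is equivariant and has bounded coefficients. Expanding it in the basis above, we obtain an equivariant $q_0$ with

$$\|q_0\|\lesssim\eta,\qquad |P_K\hat h(x)-\hat h(x_1)-q_0(x_1)|\lesssim\eta\rho^a .$$

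The derivative of $h-\hat h$ is $O(\delta_1^a)$ on the segment $[x,\tau x]$, which has length $\delta_2\le\eta$. Hence the $K$-fixed vector $c_K(x)-h(x_1)-q_0(x_1)$ has norm $\lesssim\varepsilon(x)+\eta\delta_1^a$. By Lemmas 2 and 4(ii), it is the value at $x_1$ of an equivariant polynomial map of norm $\lesssim\varepsilon(x)\rho^{-a}+\eta$. Adding this map to $q_0$ proves (5). □

In the statements about $(P_\theta)$ below, the symbols $f,h,\varepsilon,v$ refer to the perturbed problem. It again satisfies (A₁)–(A₃).

**Theorem 2.** *Assume (A₁)–(A₃). For generic $\theta$ with $\mathcal F_\theta\ne\emptyset$, there is $M$ such that*

$$\operatorname{dist}(x,\mathcal F_\theta)\le M\,\varepsilon(x)^{1/(d+1+\kappa)},\qquad\forall x\in\Omega .$$

**Proof.** Since $\Omega$ is bounded, we may assume $0<\varepsilon(x)\le1$. Apply Theorem 1 with $\rho=\eta=\varepsilon(x)^{1/(d+1+\kappa)}$. It gives $x'\in\mathcal F_{\theta+(0,q)}$ with $|x-x'|\le\rho$ and $\|q\|=O(\rho)$. Now apply Lemma 3(iii). □

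## 4. Existence of Generalized Augmented Lagrange Multipliers

Theorem 2 already yields a support with exponent $1/(d+1+\kappa)$. To reach the optimal exponent, we use the fact that the symmetry of a generic solution persists under perturbation. Given a solution $x^*$ with stabilizer $H$, write $z^\perp:=z-P_Hz$.

**Lemma 5.** *Let $\theta$ be as in Lemma 3, and let $x^*$ be a solution of $(P_\theta)$ whose stabilizer $H$ satisfies $X^H\ne X$. There is $c>0$ with the following property. Suppose that $x\in\Omega$, $|x-x^*|\le c$ and $h(x)+q(x)\in C$, where $q$ is an $H$-equivariant polynomial map of degree at most $|H|$ that vanishes on $X^H$ and has $\|q\|\le c$. Then*

$$f(x)\ge v(0)+c|x^\perp|^2 .$$

**Proof.** Let $\mathcal E:=\{gX^H\mid g\in G\}$. This family has at most $N/2$ members. Only $X^H$ contains $x^*$, because $x^*\in gX^H$ implies $gHg^{-1}=H$. Define

$$\psi(z):=\prod_{E\in\mathcal E}\operatorname{dist}(z,E)^2,\qquad \chi(z):=\prod_{E\in\mathcal E\setminus\{X^H\}}\operatorname{dist}(z,E)^2\prod_{g\notin H}\langle z-gx,\ x^*-gx^*\rangle .$$

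For $x$ near $x^*$, the number $\gamma:=\sum_{g\in H}\chi(gx)$ is bounded below by a positive constant, and $\psi(x)\ge c_0|x^\perp|^2$ with $c_0>0$. Put

$$\tilde q(z):=\gamma^{-1}\sum_{g\in G}\chi(g^{-1}z)\,g\,q(g^{-1}z).$$

This map is $G$-equivariant, has degree at most $2N$, and has norm $O(\|q\|)$. At $z=x$, only the terms with $g\in H$ survive, so $\tilde q(x)=q(x)$. If $z\in X^H$, then $g^{-1}z$ lies either in $X^H$, where $q$ vanishes, or in another member of $\mathcal E$, where $\chi$ vanishes. Thus $\tilde q=0$ on $X^H$.

Since $x^*\in X^H$, we have $V_H(\theta)=V(\theta)$. Fix a small $t>0$. For small $c$, the parameter $\theta':=\theta+(-t\psi,\tilde q)$ lies in the neighborhood of Lemma 3(ii). The problems $(P_{\theta'})$ and $(P_\theta)$ coincide on $X^H$, and $x$ is feasible for $(P_{\theta'})$. Therefore

$$f(x)-t\psi(x)\ge V(\theta')=V_H(\theta')=V_H(\theta)=v(0).\qquad\square$$

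**Theorem 3.** *Assume (A₁)–(A₃), and put $d_*:=\max\{2,\lfloor N/2\rfloor\}$. For generic $\theta$ with $\mathcal F_\theta\ne\emptyset$, there is $r\ge0$ such that*

$$v(u)+r|u|^{2/d_*}\ge v(0),\qquad\forall u\in Y.\tag{9}$$

*Thus $\lambda=0$ is an augmented Lagrange multiplier for $\sigma(u)=|u|^{2/d_*}$. In the definition of $d_*$, one may replace $N$ by the largest order of the stabilizer of a solution.*

**Proof.** Since $h(x)+u\in C$ implies $\varepsilon(x)\le|u|$, it suffices to show that $f+r\varepsilon^{2/d_*}\ge v(0)$ on $\Omega$ for some $r$. Suppose not. Then there is a sequence $x\in\Omega$ with

$$\Delta:=v(0)-f(x)>0,\qquad0<\varepsilon(x)=o(\Delta^{d_*/2}).$$

Along a subsequence, $x$ converges to a solution $x^*$ and $\Delta\to0$. Let $H$ be the stabilizer of $x^*$, and put $\bar x:=P_Hx$ and $w:=x^\perp\to0$. After passing to a further subsequence, one of two cases occurs.

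*Case 1.* $|w|^2=o(\Delta)$. Since $d_*\ge2$, Lemma 1 gives

$$f(\bar x)=v(0)-\Delta+o(\Delta),\qquad|c_H(x)-h(\bar x)|=o(\Delta).$$

The stabilizer of $\bar x$ is eventually $H$, and the polynomial $\prod_{g\notin H}\langle z-g\bar x,x^*-gx^*\rangle$ shows that $s(\bar x)\gtrsim1$. By Lemma 2, $\bar x$ is feasible for a parameter at distance $o(\Delta)$ from $\theta$. This contradicts Lemma 3(i).

*Case 2.* $\Delta\lesssim|w|^2$. Then $w\ne0$ and $\varepsilon(x)=o(|w|^{d_*})$. Put

$$\eta:=\big(\varepsilon(x)/|w|^{d_*}\big)^{1/(d_*+2)}\to0,\qquad\rho:=\eta|w| .$$

Apply Theorem 1 to the group $H$, noting that $\lfloor|H|/2\rfloor\le d_*$ and $\varepsilon(x)/(\eta\rho^{d_*})=\eta$. We obtain $x'=P_Kx$ with $K\subset H$, and an $H$-equivariant $q$ of degree at most $|H|$, such that $h(x')+q(x')\in C$. By (5) and Lemma 1,

$$\|q\|\to0,\qquad|x-x'|=o(|w|),\qquad|q(x')|=o(|w|^2),\qquad f(x')\le v(0)+o(|w|^2).\tag{10}$$

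We have $P_Hx'=\bar x$, and $w':=x'-\bar x$ satisfies $|w'|/|w|\to1$. Averaging the Taylor expansion of $q$ at $\bar x$ over the $H$-orbit of $x'$ gives

$$q(\bar x)=P_Hq(x')+O(\|q\|\,|w'|^2)=o(|w|^2).$$

Hence

$$q_1(z):=q(\bar x+z^\perp)-\big(1-|z^\perp|^2/|w'|^2\big)\,q(\bar x)$$

satisfies $\|q_1\|\to0$. It is $H$-equivariant, has degree at most $|H|$, vanishes on $X^H$, and agrees with $q$ at $x'$. Lemma 5 gives $f(x')\ge v(0)+c|w'|^2$, contrary to (10). □

The examples below are built on the map $z\mapsto z^d$, a standard obstruction to equivariant transversality.

**Theorem 4.** *Let $G$ be cyclic of order $N$. For each statement below, there is a problem with polynomial data, $\Omega$ a ball and $C=\{0\}$, such that the statement holds after every sufficiently $C^{N+1}$-small symmetric perturbation.*

*(i) For $N\ge4$, the problem is feasible and*

$$\liminf_{u\to0}\frac{v(u)-v(0)}{|u|^{2/d}}<0.$$

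*For $N\ge6$, it follows that (1) fails whenever $\sigma$ and $\phi(\lambda,\cdot)$ are Lipschitz near the origin.*

*(ii) For $N\ge2$, the problem is feasible and has no error bound with exponent greater than $1/(d+1)$.*

**Proof.** Put $\omega:=e^{2\pi\mathrm i/N}$, and let $\Omega$ be the closed unit ball.

(i). Let a generator act on $X=\mathbb C$ by $\omega$ and on $Y=\mathbb C$ by $\omega^d$. Take $f(z)=-|z|^2$ and $h(z)=z^d$.

A Taylor monomial $z^a\bar z^b$ of an equivariant map satisfies $a-b\equiv d\pmod N$, so $a+b\ge d$. An invariant function has zero gradient at the origin. After a small symmetric perturbation, we therefore have

$$\tfrac12|z|^d\le|h(z)|\le2|z|^d,\qquad f(z)\le f(0)-\tfrac12|z|^2 .$$

Thus the feasible set is $\{0\}$, and $v(-h(z))\le v(0)-\frac12|z|^2$. This proves the first claim. The second follows because $2/d<1$ for $N\ge6$.

(ii). Let a generator act on $X=\mathbb C^2$ by $(y,z)\mapsto(y,\omega z)$. For odd $N$, let $Y=\mathbb C$ and let $\pi$ be the identity. For even $N$, let $Y=\mathbb R$ and $\pi=\operatorname{Re}$. In both cases the generator acts on $Y$ by $\omega^d$. Take $f=0$ and $h(y,z)=\pi(yz^d)$.

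An equivariant perturbation of size $\gamma$ has the form $\pi(c(y)z^d)+O(\gamma|z|^{d+1})$, where $c$ has $C^1$ norm $O(\gamma)$. The map $y\mapsto y+c(y)$ has a zero $y_0$ near the origin. The perturbed constraint map is thus

$$\pi\big((y-y_0)z^d\big)+O\big(\gamma(|y-y_0|+|z|)^{d+1}\big).$$

For small $\gamma$ and $t>0$, its modulus lies between $\frac12t^{d+1}$ and $2t^{d+1}$ on the ball of radius $c_1t$ about $(y_0+t,t)$. Here $c_1>0$ depends only on $d$. The center therefore has violation at most $2t^{d+1}$, and its distance from the feasible set is at least $c_1t$. □

One might expect the exponent to be controlled by the degrees in which equivariant polynomial maps are generated. The next example shows that it can be much smaller.

**Example 1.** Let $k=2b+1\ge5$ and $G=\mathbb Z_k\times\mathbb Z_k$. Any $2k-1$ elements of this group contain a nonempty zero-sum subsequence [18]. Equivariant polynomial maps are therefore generated over the invariants in degrees less than $2\sqrt N$.

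Let a pair $(\omega_1,\omega_2)$ of $k$-th roots of unity act on $\mathbb C^3$ by $(\omega_1z_1,\omega_2z_2,\omega_1^b\omega_2^{-1}z_3)$. On the unit ball, take

$$f=-|z|^2,\qquad h=(z_1^b-z_2z_3,\ z_2^b,\ z_3^b),\qquad C=\{0\},$$

with the action on $Y$ that makes $h$ equivariant. Put $y:=|z_2|+|z_3|$. A symmetric perturbation of size $\gamma$ changes the first component by $O(\gamma(|z_1|^b+y^2))$ and the other two by $O(\gamma y^b)$. The feasible set therefore remains $\{0\}$.

For $z_2=z_3=t$, a winding number argument gives a zero of the first component with $|z_1|^b\asymp t^2$. At this point $|h|\asymp t^b$, while the objective has dropped by at least a constant times $t^{4/b}$. Hence (9) fails for every exponent greater than $4/b^2\sim16/N$.

For some common symmetries, a quadratic augmenting function suffices. The remaining obstruction is the familiar one that different solutions may have different multipliers; see, e.g., [19]. We remove it with the pairing

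$$\phi_G(\lambda,u):=\min_{g\in G}\langle g\lambda,u\rangle,$$

whose counterpart with a maximum is standard in group-invariant convex analysis [20].

Say that a subgroup $H$ has the *simplex property* if every nontrivial irreducible $H$-subspace $W\subset X$ contains an $H$-orbit with exactly $\dim W+1$ points. The trivial group and all groups of coordinate sign changes have this property.

So does every stabilizer when $G$ is the full symmetric group permuting identical blocks of variables. Such a stabilizer is a product of symmetric groups, and each $W$ is a copy of the standard representation of one factor. No restriction on the representation in which the equality constraints take values is needed.

**Theorem 5.** *Assume (A₁)–(A₃), let $C=\mathbb R_-^{m_1}\times\{0\}$, and suppose that $G$ permutes the first $m_1$ coordinates. For generic $\theta$ with $\mathcal F_\theta\neq\emptyset$, the solutions form a single orbit $Gx^*$. If $x^*\in\operatorname{int}\Omega$ and $H:=G_{x^*}$ has the simplex property, there are $\lambda\in Y^H$ and $r\ge0$ with*

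$$v(u)+r|u|^2\ge v(0)+\phi_G(\lambda,u),\qquad\forall u\in Y.\tag{11}$$

*For the vector $\lambda$ constructed below, an augmented Lagrange multiplier with linear support and $\sigma(u)=|u|^2$ exists if and only if $\lambda\in Y^G$.*

**Proof.** For every solution $x^*$, we have $V(\theta+(tp,0))\le V(\theta)+tp(x^*)$ for all real $t$. By Lemma 3(i), $p(x^*)$ is the derivative of $V$ in the direction $(p,0)$, so it is the same for all solutions. Taking $p(z)=\prod_{g\in G}|z-gx^*|^2$ shows that the solutions form one orbit. The rest of the proof has three parts.

(a) *Regularity on $X^H$.* We follow the transversality argument of [5]. Let $I$ be an $H$-invariant set of indices that contains all equalities. Let $Y_I^H$ consist of the $H$-fixed vectors supported on $I$.

At a point $x$ with stabilizer $H$, the map $q\mapsto q(x)$ is onto $Y^H$ by Lemma 2. The map $p\mapsto\nabla p(x)$ is onto $X^H$. To see this, average $L(z)^2\langle b,z-x\rangle$ over $G$, where $b\in X^H$ and $L$ has degree less than $N$, vanishes on $Gx\setminus\{x\}$, and satisfies $L(x)\ne0$.

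Let $x$ range over the interior points of $\Omega$ with stabilizer $H$, and let $\lambda\in Y_I^H$. The maps

$$x\mapsto h_I(x)\in Y_I^H,\qquad(x,\lambda)\mapsto\big(\nabla f(x)+Dh(x)^T\lambda,\ h_I(x)\big)\in X^H\times Y_I^H$$

are then submersive in $\theta$. By the definable Sard theorem, zero is a regular value of both maps for generic $\theta$. The same holds for the second map restricted to $\lambda_i=0$, for each inequality index $i\in I$. That restriction then has no zeros, by a dimension count. There are finitely many choices of $H$ and $I$.

Now let $I$ be the active set at $x^*$. The problem restricted to $X^H$, with one inequality for each $H$-orbit of indices, satisfies linear independence, strict complementarity and second-order sufficiency. Let $\lambda\in Y_I^H$ be its unique multiplier, and put $\mathcal L:=f+\langle\lambda,h\rangle$. Since $\mathcal L$ is $H$-invariant, its gradient at $x^*$ lies in $X^H$ and hence vanishes. This is the principle of symmetric criticality [21].

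(b) *Second-order sufficiency on $X$.* The form $Q:=\nabla^2\mathcal L(x^*)$ and the space $Z:=\ker Dh_I(x^*)$ are $H$-invariant. Thus $Z$ is a $Q$-orthogonal sum of irreducible subspaces, on each of which $Q$ is a multiple of $|\cdot|^2$. The multiple is positive on trivial summands by (a).

Let $W$ be a nontrivial summand. Choose a unit vector $e\in W$ whose orbit has $\dim W+1$ points, and let $K$ be its stabilizer in $H$. We have $h_I(x^*+te)=O(t^2)$. By (a) and the implicit function theorem, there is $y(t)\in X^H$ with $y(t)=O(t^2)$ such that

$$x(t):=x^*+te+y(t)\quad\text{satisfies}\quad P_Hh_I(x(t))=0 .$$

The vector $b_t:=h_I(x(t))$ is fixed by $K$ and has norm $O(t^2)$. The orbit $He$ spans $W$, and its only linear relation is that its points sum to zero. Since $P_Hb_t=0$, the assignment $ge\mapsto gb_t$ extends to an $H$-equivariant linear map $A_t:W\to Y$ of norm $O(t^2)$. Extend it by zero on $W^\perp$.

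The map $q:=-A_t/t$ vanishes on $X^H$, has norm $O(t)$, and satisfies $q(x(t))=-b_t$. Hence $h(x(t))+q(x(t))\in C$ for small $t$. Lemma 5 and $\langle\lambda,b_t\rangle=0$ give

$$\mathcal L(x(t))=f(x(t))\ge v(0)+ct^2 .$$

Thus $Q(e)>0$, and $Q$ is positive definite on $Z$.

(c) *The support.* By (b), for large $r$ the function $\mathcal L+r|h_I|^2$ has zero gradient and positive definite Hessian at $x^*$. It is therefore at least $v(0)$ near $x^*$. For an active inequality, $\lambda_i>0$, and $u_i\mapsto-\lambda_iu_i+ru_i^2$ decreases up to $\lambda_i/(2r)$. Consequently, for $x$ near $x^*$ and $h(x)+u\in C$,

$$f(x)-\langle\lambda,u\rangle+r|u|^2\ge\mathcal L(x)+r|h_I(x)|^2\ge v(0).$$

Near $gx^*$, the same holds with $g\lambda$. On the rest of $\Omega$, compactness gives $\beta>0$ such that each point satisfies $f(x)\ge v(0)+\beta$ or $\varepsilon(x)\ge\beta$. Increasing $r$ covers these points and proves (11).

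If $\lambda\in Y^G$, the support in (11) is linear. Conversely, suppose that a linear support exists. Since $v$ is invariant, averaging gives one with slope $\mu\in Y^G$. Then $(x^*,h(x^*))$ minimizes

$$f(x)+\langle\mu,h(x)-c\rangle+r|h(x)-c|^2$$

over $(x,c)\in\Omega\times C$, for some $r$. So $\mu$ is an $H$-fixed Lagrange multiplier at $x^*$, and $\mu=\lambda$ by (a). □

**Remark 1.** The nonlinear term in (11) is needed on open sets of problems. Let $G$ exchange $x_1$ and $x_2$, and minimize $x_1x_2+\frac12(x_1+x_2)$ over $[-2,2]^2$ subject to $x_1^2-1=x_2^2-1=0$. The solution $(1,-1)$ has the multiplier $(\frac14,\frac34)$, which is not fixed by $G$. This persists under small symmetric perturbations.

## 5. Conclusions

Symmetry makes nonlinear supports necessary on open sets of problems. Under (A₁)–(A₃), the order of the group bounds how singular the support of a generic feasible problem must be: the exponent $2/\max\{2,\lfloor N/2\rfloor\}$ always suffices, and it is optimal for cyclic groups of order at least 4. Under the additional hypotheses of Theorem 5, one orbit of multipliers restores exactness of the quadratic augmenting function.

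Two questions are not settled here. Our exponents are optimal as functions of the order, but we have not determined the best exponent for each individual group. We also do not know whether the loss in Theorem 2 for dihedral groups is necessary.

## References

1. Rockafellar, R.T. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control* **1974**, *12*, 268–285.
2. Shapiro, A.; Sun, J. Some properties of the augmented Lagrangian in cone constrained optimization. *Math. Oper. Res.* **2004**, *29*, 479–491.
3. Dolgopolik, M.V. Existence of augmented Lagrange multipliers: Reduction to exact penalty functions and localization principle. *Math. Program.* **2017**, *166*, 297–326.
4. Wang, Y.; Zhou, J.; Tang, J. Existence of generalized augmented Lagrange multipliers for constrained optimization problems. *Math. Comput. Appl.* **2020**, *25*, 24.
5. Spingarn, J.E.; Rockafellar, R.T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **1979**, *4*, 425–430.
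6. Drusvyatskiy, D.; Ioffe, A.D.; Lewis, A.S. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **2016**, *26*, 513–534.
7. Ioffe, A.D. A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* **2007**, *335*, 882–901.
8. Warga, J. A necessary and sufficient condition for a constrained minimum. *SIAM J. Optim.* **1992**, *2*, 665–667.
9. Li, G.; Mordukhovich, B.S.; Pham, T.S. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Math. Program.* **2015**, *153*, 333–362.
10. Basu, S.; Mohammad-Nezhad, A. Improved effective Łojasiewicz inequality and applications. *Forum Math. Sigma* **2024**, *12*, e115.
11. Bolte, J.; Hochart, A.; Pauwels, E. Qualification conditions in semialgebraic programming. *SIAM J. Optim.* **2018**, *28*, 1867–1891.
12. Bierstone, E. General position of equivariant maps. *Trans. Amer. Math. Soc.* **1977**, *234*, 447–466.
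13. Field, M.J. Transversality in G-manifolds. *Trans. Amer. Math. Soc.* **1977**, *231*, 429–450.
14. Noether, E. Der Endlichkeitssatz der Invarianten endlicher Gruppen. *Math. Ann.* **1916**, *77*, 89–92.
15. van den Dries, L.; Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.* **1996**, *84*, 497–540.
16. Iarrobino, A.; Kanev, V. *Power Sums, Gorenstein Algebras, and Determinantal Loci*; Springer: Berlin, Germany, 1999.
17. Bruns, W.; Herzog, J. *Cohen–Macaulay Rings*; Cambridge University Press: Cambridge, UK, 1993.
18. Olson, J.E. A combinatorial problem on finite abelian groups, II. *J. Number Theory* **1969**, *1*, 195–199.
19. Dolgopolik, M.V. Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. *arXiv* **2024**, arXiv:2409.13974.
20. Lewis, A.S. Group invariance and convex matrix analysis. *SIAM J. Matrix Anal. Appl.* **1996**, *17*, 927–949.
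21. Palais, R.S. The principle of symmetric criticality. *Commun. Math. Phys.* **1979**, *69*, 19–30.
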